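# A Uniqueness Theorem for Higher-Order Equilibrium Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer Set Programming (ASP) owes much of its theory of program transformation to equilibrium logic. Higher-order ASP has two semantics that disagree, one based on Approximation Fixpoint Theory (AFT) and one on justification-monotonic relations, and neither covers disjunctive heads or nested implications. This paper defines answer sets for arbitrary higher-order theories over a fixed universe of individuals, and shows that four laws of ordinary ASP force the definition. Take any logic extending extensional intuitionistic type theory, and any semantics defined on all its theories. We prove that exactly two such pairs obey the laws: classical logic with all classical models, and a higher-order logic of here-and-there with our answer sets. Over a finite universe, formulas and derivations are finite; over an infinite one, we allow infinite conjunctions and disjunctions with a distributive law. We also obtain a complete calculus for strong equivalence. On normal programs, our answer sets correspond one-to-one to the justification-monotonic equilibrium models. The AFT semantics violates the laws, but it embeds rule by rule in our logic, and this characterizes its strong equivalence. Finally, the two semantics agree on normal programs without recursion through arguments.

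## 1 Introduction

Pearce (1997) showed that answer sets can be defined inside the logic of here-and-there. The resulting *equilibrium logic* gives a meaning to arbitrary formulas, and its monotonic base determines when one piece of a program can replace another in every context (Lifschitz et al. 2001). Both features carry over to first-order formulas (Lifschitz et al. 2007; Pearce and Valverde 2008; Ferraris et al. 2011) and to infinitary ones (Harrison et al. 2017).

For higher-order programs there is no such consensus. Bogaerts et al. (2024) defined stable models through AFT (Denecker et al. 2004), and Charalambidis et al. (2025) determined their expressive power. Looking for a logical account, Charalambidis et al. (2026) introduced an equilibrium semantics for normal higher-order programs without individuals, and proved a strong equivalence theorem for it. They interpret predicates as three-valued *justification-monotonic* relations, and select the models that are *total* and minimal. The two semantics disagree on programs with two rules, and their paper closes by asking which one is correct. It also leaves open the treatment of nested implications and individuals, strong equivalence under AFT, and a conjecture on when the two semantics agree.

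Examples alone cannot settle which semantics is correct, because there are many design choices. Why should there be three truth values? Which relations should variables range over? Why is totality the right condition? Implication is not justification-monotonic, so these questions return as soon as the language is enlarged. We therefore treat both the logic and the semantics as unknowns, and ask only that they keep four laws of ordinary ASP. The contributions of the paper are the following:

- We define answer sets for arbitrary higher-order theories over a fixed universe. A classical model is an answer set when *every* three-valued model over it is total. The definition uses neither monotonicity nor minimality, yet on normal programs it recovers the semantics of Charalambidis et al. (2026) (Theorem 1).

- We prove that two axioms, added to extensional intuitionistic type theory over that universe, axiomatize strong equivalence (Theorems 3 and 4). Here and in the next item, the language and the calculus are infinitary when the universe is infinite.

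- We prove the main result (Theorem 5). Among all extensions of this type theory and all semantics defined on all theories, the laws admit only two pairs: the classical one, and ours. The laws do not mention a third truth value, totality, monotonicity or minimality.

- We embed the AFT semantics in the new logic and characterize its strong equivalence (Theorem 6). We show that the two semantics agree on normal programs without recursion through arguments (Theorem 7). This proves the conjecture of Charalambidis et al. (2026), read as a one-to-one correspondence between models.

The closest precedents of the main result are propositional. Brass and Dix (1997) characterize stable models by program transformations. Pearce (1999) and Osorio et al. (2004, 2005) describe answer sets by derivability in intuitionistic and intermediate logics. De Jongh and Hendriks (2003) determine which intermediate logics capture strong equivalence of programs, with the semantics given in advance. In the propositional case, all proper intermediate logics produce the same answer sets. At higher types this is no longer so (Section 5), which is why the logic has to be determined as well.

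## 2 A Language of Higher-Order Theories

In this section we define the syntax. We fix a non-empty set $U$ of individuals, which also serve as their own names.

**Definition 1.** *Predicate types* $\pi$ and *argument types* $\rho$ are given by
$$\pi := o \mid (\rho\to\pi), \qquad \rho := \iota\mid\pi .$$
A *signature* $\Sigma$ is a finite set of predicate constants, each with a predicate type.

Every predicate type has the form $\rho_1\to\cdots\to\rho_n\to o$ with $n\ge 0$. We write $\bar X$ or $\bar x$ for a full sequence of arguments.

**Definition 2.** *Terms* are built from typed variables, individuals and predicate constants by application, by abstraction $\lambda X.E$ with $E$ of predicate type, and by the following constructs of type $o$:
$$t_1\approx t_2,\qquad \varphi\to\psi,\qquad \bigwedge_{i\in I}\varphi_i,\qquad \bigvee_{i\in I}\varphi_i,\qquad \forall X\varphi,\qquad \exists X\varphi .$$
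Here $t_1,t_2$ have type $\iota$, and $\varphi,\psi,\varphi_i$ are *formulas*, that is, terms of type $o$. If $U$ is finite, $I$ must be finite. Otherwise $I$ may be any set, but every term must have finitely many free variables. A *theory* is a finite set of sentences.

We identify a theory with its conjunction when convenient. The symbols $\top,\bot,\neg,\leftrightarrow$ are the usual abbreviations. A *constraint* is a sentence of the form $\neg\varphi$. The equation $X=Y$ stands for $X\approx Y$ at type $\iota$, and for $\forall\bar Z(X\bar Z\leftrightarrow Y\bar Z)$ at predicate types. A rule $H\leftarrow B$ stands for the universal closure of $B\to H$. We also put
$$\mathsf{EM} := \forall X\,(X\vee\neg X).$$

**Definition 3.** An *atom* is a formula built from variables and constants by application alone. A *literal* is an atom, an equation $t_1\approx t_2$, or the negation of one of these. A *normal program* is a finite set of rules $p\,X_1\cdots X_n\leftarrow L_1,\dots,L_m$, where $p$ is a predicate constant, the $X_i$ are distinct variables and the $L_j$ are literals.

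Normal programs include those of Bogaerts et al. (2024). Those without the type $\iota$ form the language of Charalambidis et al. (2026).

**Example 1.** Suppose facts for $\mathtt e:\iota\to\iota\to o$ describe a graph. The rules
$$\mathtt{subset}\ R\ S\leftarrow\forall Y(R\,Y\to S\,Y),\qquad \mathtt{wf}\ X\leftarrow\mathtt{subset}\ (\mathtt e\,X)\ \mathtt{wf}$$
are meant to define the vertices from which no infinite path starts. The first rule has a nested implication, so it is not normal. □

## 3 Answer Sets for Higher-Order Theories

In this section we define the semantics. The truth values are $F<T^*<T$, where $T^*$ means true but not justified. We let variables range over all relations that have a well-defined classical counterpart.

**Definition 4.** The *classical domains* are $B_\iota=U$, $B_o=\{F,T\}$, and the sets $B_{\rho\to\pi}$ of all functions from $B_\rho$ to $B_\pi$. The *three-valued domains* $H_\rho$ are defined together with a *collapse* $|\cdot|:H_\rho\to B_\rho$ and an *expansion* $\epsilon:B_\rho\to H_\rho$.

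- $H_\iota=U$, and both maps are the identity.
- $H_o=\{F,T^*,T\}$, with $|F|=F$, $|T^*|=|T|=T$, and $\epsilon$ the inclusion.
- $H_{\rho\to\pi}$ consists of all $f:H_\rho\to H_\pi$ such that $|x|=|y|$ implies $|fx|=|fy|$. We put $|f|(d)=|f(\epsilon d)|$ and $(\epsilon e)(x)=\epsilon(e|x|)$.

Thus an element of $H_\pi$ is a map $f$ from argument tuples to truth values such that $|f\bar x|$ depends only on $|\bar x|$. This is the standard Kripke model of type theory on two worlds (see Lambek and Scott 1986). Collapse, expansion and the notion of totality below are taken from Charalambidis et al. (2026).

**Definition 5.** An *interpretation* $\mathcal N$ assigns an element of $H_\pi$ to each constant $p:\pi$ of the signature, and a *state* does the same for variables. Application and abstraction have their usual meaning, and $\approx$ is two-valued identity. The operators $\bigwedge,\forall$ take minima, and $\bigvee,\exists$ take maxima. The value of $v\to w$ is $T$ if $v\le w$, and $w$ otherwise. A *model* of a theory gives it the value $T$.

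*Classical* interpretations, states and models are defined in the same way over the domains $B_\rho$. We say that $\mathcal N$ is *over* the classical interpretation $J$ if $|\mathcal N(p)|=J(p)$ for all $p$.

**Definition 6.** Every individual is *total*. An element $f\in H_\pi$ is *total* if $f\bar x\neq T^*$ for all total $\bar x$. An interpretation is total if all its values are.

**Lemma 1.**
1. $|\epsilon e|=e$ and $|fx|=|f||x|$, and every $\epsilon e$ is total.
2. The value of a term under $\mathcal N$ and $s$ lies in the domain of its type. Its collapse is the classical value of the term under $|\mathcal N|$ and $|s|$.
3. A quantifier-free term has a total value whenever its constants and free variables do.

We write $\Gamma\models\Delta$ if the value of $\Gamma$ is at most that of $\Delta$ under every interpretation. By Lemma 1, this means that every model of $\Gamma$ is a model of $\Delta$, and every classical model of $\Gamma$ is a classical model of $\Delta$.

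**Definition 7.** A classical model $J$ of a theory $\Gamma$ is an *answer set* of $\Gamma$ if every model of $\Gamma$ over $J$ is total.

For a first-order signature, $\epsilon J$ is the only total interpretation over $J$. On propositional and first-order theories we therefore obtain the usual equilibrium models with universe $U$. Notice that $\mathsf{EM}$ always has the value $T^*$. It has no models, so every classical interpretation is an answer set of it: it acts as a choice rule for all predicates.

The next example shows why we do not select total minimal models. Minimality refers to the *justification order* $\preceq$, generated by $T^*\prec T$ and extended pointwise.

**Example 2.** Consider the theory
$$g\,X\leftarrow X,\qquad h\,X\leftarrow(g\,X\to X),\qquad q\leftarrow h\,q .$$
It has a total minimal model in which $g$ is the identity, $h$ is constantly $T$, and $q=T$. Let $J$ be its collapse. The rule $g\,X\leftarrow\neg\neg X$ is true in $J$. After adding it, the least model over $J$ has $h\,T^*=q=T^*$ and is not total. Thus, under the "total and minimal" recipe, adding a satisfied rule can destroy a solution, which never happens in ordinary ASP. Under Definition 7, $J$ is not an answer set of either theory. □

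We now recall the semantics of Charalambidis et al. (2026), with individuals added. Let $M_\iota=U$, ordered discretely, let $M_o=H_o$, and let $M_{\rho\to\pi}$ consist of the $\preceq$-monotonic functions from $M_\rho$ to $M_\pi$. Collapse, expansion, totality and models of normal programs are defined as above, with $M$ in place of $H$. A *monotonic equilibrium model* is a total and $\preceq$-minimal model in this hierarchy.

**Theorem 1.** For every normal program $P$, collapse is a bijection from the monotonic equilibrium models of $P$ onto the answer sets of $P$.

At higher types neither hierarchy is contained in the other, because their functions have different domains. The proof, in Appendix A, uses logical relations (Statman 1985) to move models in both directions.

## 4 Definability and Completeness

In this section we name the elements of the domains and use the names to axiomatize $\models$. The first result is the counterpart for $H$ of the two definability theorems of Charalambidis et al. (2026). Call a term *pure* if it has no quantifiers and no predicate constants.

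**Theorem 2.** Let $\rho$ be an argument type.
1. For every $x\in H_\rho$ there is a pure term $n_x(W)$, with no free variable other than $W:o$, that denotes $x$ when $W$ has the value $T^*$.
2. An element $x\in H_\rho$ is total iff it is denoted by a closed pure term $t_x$.
3. There is a closed pure term $\mathsf{tot}:\rho\to o$ whose value is $T$ on total elements and $T^*$ on all others.

**Definition 8.** *Intuitionistic type theory* $\mathbf{IT}$ is intuitionistic natural deduction for the connectives and quantifiers of Definition 2, with $\beta$-conversion and the following axioms:

- extensionality: $X\approx X$, and $X=Y\to(P\,X\to P\,Y)$ at every argument type;
- the universe: $\bigvee_{a\in U}X\approx a$, and $\neg(a\approx b)$ for distinct $a,b\in U$;
- distributivity: $\bigwedge_{i\in I}\bigvee_{k\in K}\varphi_{ik}\to\bigvee_{g:I\to K}\bigwedge_{i\in I}\varphi_{i\,g(i)}$.

A *logic* extends $\mathbf{IT}$ by any collection of sentences without predicate constants. Logics with the same derivability relation are identified. Classical logic $\mathbf{CL}$ adds $\mathsf{EM}$. The logic $\mathbf{HT}$ adds
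$$\forall X\forall Y\,\bigl(X\vee(X\to Y)\vee\neg Y\bigr)\qquad\text{and}\qquad\neg\neg\mathsf{EM}.$$

The first axiom of $\mathbf{HT}$ is the usual simplified form of the axiom of Hosoi (1966). When $U$ is finite, distributivity is derivable and all derivations are finite.

**Theorem 3.** For all theories $\Gamma$ and $\Delta$, we have $\Gamma\models\Delta$ iff $\Gamma\vdash_{\mathbf{HT}}\Delta$.

The proof follows the method of Henkin (1963) for classical propositional type theory; see also Kaminski and Smolka (2010) and, for Kleene's three values, Aranda et al. (2024). The method applies here because $\mathsf{EM}$ is a name for $T^*$. Both theorems are proved in Appendix B.

## 5 The Uniqueness Theorem for Higher-Order Answer Sets

In this section we present the main theorem. We begin with strong equivalence, defined for an arbitrary semantics.

**Definition 9.** A *semantics* $S$ assigns to every signature $\Sigma$ and theory $\Gamma$ over $\Sigma$ a set $S_\Sigma(\Gamma)$ of classical models of $\Gamma$. Theories $\Gamma_1,\Gamma_2$ over $\Sigma$ are *strongly equivalent under $S$* if $S_{\Sigma'}(\Gamma_1\cup\Delta)=S_{\Sigma'}(\Gamma_2\cup\Delta)$ for all $\Sigma'\supseteq\Sigma$ and all theories $\Delta$ over $\Sigma'$.

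We omit the subscript when it is clear. We write $\mathrm{AS}$ for the semantics of Definition 7, and $\mathrm{Mod}$ for the one that selects all classical models.

**Theorem 4.** Two theories are strongly equivalent under $\mathrm{AS}$ iff they are interderivable in $\mathbf{HT}$.

In propositional ASP, contexts with nested implications distinguish no more programs than normal contexts do. At higher types they distinguish more.

**Example 3.** Let $P_1=\{t\leftarrow\ ;\ \ h\leftarrow f\,t;\ \ h\leftarrow\neg a\}$ and $P_2=P_1\cup\{h\leftarrow f\,a\}$. These programs have the same monotonic models, because $a\neq F$ implies $f\,a\preceq f\,t$ in any such model of $P_1$. By Theorem 1, no normal context separates them.

Now add $f\,X\leftarrow(X\to a)$ and $a\leftarrow h$. In the only classical model, everything is true. With $P_2$, every model has $f\,a=T$, hence $h=a=T$, and is total. With $P_1$, there is a non-total model with $a=h=T^*$ and $f=\lambda X.(X\to a)$. So only the extension of $P_2$ has an answer set. □

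We now state the laws. They concern a logic $L$ and a semantics $S$.

**(L1) Strong equivalence.** Two theories are strongly equivalent under $S$ iff they are interderivable in $L$.

**(L2) Persistence and constraints.** If $J\in S(\Gamma)$ and $\varphi$ is true in $J$, then $J\in S(\Gamma\cup\{\varphi\})$. If $\gamma$ is a constraint, then $S(\Gamma\cup\{\gamma\})\subseteq S(\Gamma)$.

**(L3) New predicates.** The set $S_\emptyset(\emptyset)$ is non-empty. Suppose $J\in S_\Sigma(\Gamma)$, $p\notin\Sigma$, and $B$ is a quantifier-free formula over $\Sigma$ with free variables among the distinct variables $\bar X$. Then $S_{\Sigma\cup\{p\}}(\Gamma\cup\{p\bar X\leftarrow B\})$ contains the extension of $J$ that interprets $p$ as the relation defined by $B$ in $J$.

**(L4) Rationality.** If $J\in S(\Gamma)$ and a constant $a:o$ is true in $J$, then $\Gamma,\gamma\vdash_L a$ for some constraint $\gamma$ true in $J$.

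Each law holds in ordinary ASP. (L1) is the theorem of Lifschitz et al. (2001). (L2) is immediate from Pearce's definition. (L3) is a weak form of splitting (Lifschitz and Turner 1994). (L4) says that a true atom must follow from the theory and negative assumptions; it is one half of the characterizations of Pearce (1999) and Osorio et al. (2004).

**Theorem 5.** A logic $L$ and a semantics $S$, in the sense of Definitions 8 and 9, satisfy (L1)–(L4) if and only if
$$(L,S)=(\mathbf{CL},\mathrm{Mod})\qquad\text{or}\qquad(L,S)=(\mathbf{HT},\mathrm{AS}).$$

Theorems 1 and 5 together give the following answer to the question of Charalambidis et al. (2026).

**Corollary 1.** Suppose a semantics satisfies (L1)–(L4) with some logic, and rejects at least one classical model of some theory. Then, on every normal program, it selects exactly the collapses of the monotonic equilibrium models.

The proofs are in Appendix C, and we describe here how the laws produce three truth values and totality.

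Let $\chi$ be $a\vee(a\to b)\vee\neg b$, and suppose $b$ is true in a selected model of a theory containing $\chi$. By rationality, $b$ is derivable with the help of $\chi$ and a constraint. Since $a$ implies $\chi$, the formula $a\to b$ is derivable without $\chi$, and hence so is $\chi$ itself. This shows that $\chi$ never affects the selected models, so (L1) puts it in the logic. The sentence $\neg\neg\mathsf{EM}$ is in the logic because it is a constraint that is always true. By completeness, only $\mathbf{HT}$ and $\mathbf{CL}$ remain.

Totality then comes from Theorem 2. A quantifier-free rule can test whether a predicate is total, and a quantifier-free rule can make it total while demanding nothing more.

Two remarks concern the hypotheses. First, the choice of logic affects the answer sets. If $\eta$ is Hosoi's axiom, then $u$ follows from $u\leftarrow\eta$ and $\neg\neg u$ in $\mathbf{HT}$. It does not follow in $\mathbf{IT}$, as the Kripke model on a three-element chain shows. Second, (L3) cannot allow arbitrary bodies. The rule $u\leftarrow\mathsf{EM}$ has no answer set, so an unrestricted (L3) would leave only the classical pair. Quantifiers over individuals or over classical relations are harmless, since Theorem 2 turns them into conjunctions and disjunctions.

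## 6 Where Does This Leave the AFT Semantics?

We recall the AFT semantics of a normal program $P$, in the pair form given in the appendix of Charalambidis et al. (2026). We use the fixed universe $U$ for all programs. Classical relations are ordered pointwise, and individuals discretely.

Given classical interpretations $I\le J$ and a classical state, each subterm of a literal receives a *lower* and an *upper* value. For variables, individuals and equations, both are the classical value. A constant $p$ receives $(I(p),J(p))$. If $E_1$ receives $(f,g)$ and $E_2$ receives $(l,u)$, then $E_1E_2$ receives
$$\Bigl(\ \bigwedge_{l\le d\le u}f\,d,\ \ \bigvee_{l\le d\le u}g\,d\ \Bigr).$$
Negation maps $(l,u)$ to $(\neg u,\neg l)$. The interpretation $A_P(I,J)$ makes $p\,\bar d$ true iff some rule instance with this head has only literals with lower value $T$. A classical model $J$ is *AFT-stable* if it is the least fixpoint of $A_P(\cdot,J)$.

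No semantics extending this one satisfies (L1), whatever the logic.

**Example 4.** Let $Q=\{t\leftarrow\ ;\ \ n\,X\leftarrow\neg X;\ \ p\leftarrow\neg p\}$. In $\mathbf{IT}$, $Q$ proves $\neg\neg(p\leftrightarrow t)$, and hence $\neg(n\,p)\leftrightarrow\neg(n\,t)$. So $Q\cup\{p\leftarrow\neg(n\,t)\}$ and $Q\cup\{p\leftarrow\neg(n\,p)\}$ are interderivable. The model in which $t$ and $p$ are true and $n$ is negation is AFT-stable for the first program only. □

The AFT semantics does have a logical characterization once its treatment of application is written out, in the spirit of the translation of aggregates by Pelov et al. (2003). Let $X^c$ be $\lambda\bar Z.\neg\neg X\bar Z$, or $X$ itself at type $\iota$. If $X$ denotes $x$, then $X^c$ denotes $\epsilon|x|$. Write $\forall^cX\varphi$ for $\forall X\varphi[X^c/X]$, and similarly for $\exists^c$.

For a term $E$ of predicate type built by application, we define terms $E^+$ ("certainly true") and $E^-$ ("certainly false"). For a variable or constant $v$, put $v^+=v$ and $v^-=\lambda\bar Z.\neg v\bar Z$. For $t:\iota$, put $(E\,t)^\pm=E^\pm t$. For $E_2$ of predicate type, put
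$$(E_1E_2)^\pm=\lambda\bar Z.\ \forall^cD\,\bigl(\mathrm{out}(E_2,D)\vee E_1^\pm D\bar Z\bigr),$$
$$\mathrm{out}(E_2,D)=\exists^c\bar Y\bigl((E_2^+\bar Y\wedge\neg D\bar Y)\vee(E_2^-\bar Y\wedge D\bar Y)\bigr).$$
For a body $B$, obtain $B^+$ by replacing each positive atom $E$ by $E^+$ and each negated atom $\neg E$ by $E^-$. The theory $P^\flat$ consists of:

- $\forall^c\bar V(B^+\to p\bar X)$ for each rule $p\bar X\leftarrow B$ of $P$, where $\bar V$ lists all variables of the rule;
- $\forall\bar X(p\bar X\leftrightarrow p\bar X^c)$ for each $p\in\Sigma$.

Following Turner (2003) and the algebraic treatment of Truszczyński (2006), call $(I,J)$ an *A-model* of $P$ if $J$ is a classical model of $P$ and $A_P(I,J)\le I\le J$.

**Theorem 6.** Let $P,P_1,P_2$ be normal programs over $\Sigma$.
1. The AFT-stable models of $P$ are the answer sets of $P^\flat$.
2. The following are equivalent:
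   - (a) $P_1\cup Q$ and $P_2\cup Q$ have the same AFT-stable models, for every normal program $Q$ over any $\Sigma'\supseteq\Sigma$;
   - (b) $P_1$ and $P_2$ have the same A-models;
   - (c) $P_1^\flat$ and $P_2^\flat$ are interderivable in $\mathbf{HT}$.

For many programs no translation is needed. In the propositional case, Denecker et al. (2012) showed that the two approaches agree in the absence of nested negation. We give a sufficient condition at all orders.

**Definition 10.** A normal program has *no recursion through arguments* if its predicate constants can be given natural numbers as levels so that, in every rule for $p$:

- each constant in the body has level at most that of $p$;
- each constant that occurs inside an argument has level less than that of $p$.

**Theorem 7.** For a normal program without recursion through arguments, the AFT-stable models are the answer sets. Hence collapse is a bijection from its monotonic equilibrium models onto its AFT-stable models.

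Definition 10 is the stratification of Bogaerts et al. (2024) with the condition on negation removed. It covers a stratified program placed on top of choice rules, such as $p\bar X\leftarrow\neg p'\bar X$ and $p'\bar X\leftarrow\neg p\bar X$. Theorem 7 therefore proves the conjecture of Charalambidis et al. (2026) on Stratified+Choices programs. The conjecture has to be read as a bijection, because an arbitrary interpretation with a stable collapse need not be an equilibrium model. For $\mathtt{id}\,X\leftarrow X$, the identity and double negation have the same collapse, and only the former is minimal.

Several questions remain. Theorem 5 concerns semantics defined on all theories, and we have not characterized those defined on normal programs alone. Over an infinite universe its proof uses infinitary formulas, and we do not know which laws would suffice for finite formulas there. It would also be interesting to find laws that determine a higher-order well-founded semantics.

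## References

Aranda, V., Martins, M. and Manzano, M. 2024. Propositional type theory of indeterminacy. *Studia Logica*. doi:10.1007/s11225-024-10099-0.

Bogaerts, B., Charalambidis, A., Chatziagapis, G., Kostopoulos, B., Pollaci, S. and Rondogiannis, P. 2024. The stable model semantics for higher-order logic programming. arXiv:2408.10563.

Brass, S. and Dix, J. 1997. Characterizations of the disjunctive stable semantics by partial evaluation. *Journal of Logic Programming* 32(3).

Charalambidis, A., Chatziagapis, G., Kostopoulos, B. and Rondogiannis, P. 2026. Equilibrium semantics and strong equivalence for higher-order logic programs. arXiv:2606.02387.

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in higher-order Datalog. arXiv:2507.20251.

de Jongh, D. and Hendriks, L. 2003. Characterization of strongly equivalent logic programs in intermediate logics. *Theory and Practice of Logic Programming* 3(3).

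Denecker, M., Bruynooghe, M. and Vennekens, J. 2012. Approximation fixpoint theory and the semantics of logic and answers set programs. In *Correct Reasoning*, LNCS 7265.

Denecker, M., Marek, V. and Truszczyński, M. 2004. Ultimate approximation and its application in nonmonotonic knowledge representation systems. *Information and Computation* 192(1).

Ferraris, P., Lee, J. and Lifschitz, V. 2011. Stable models and circumscription. *Artificial Intelligence* 175(1).

Harrison, A., Lifschitz, V., Pearce, D. and Valverde, A. 2017. Infinitary equilibrium logic and strongly equivalent logic programs. *Artificial Intelligence* 246.

Henkin, L. 1963. A theory of propositional types. *Fundamenta Mathematicae* 52.

Hosoi, T. 1966. The axiomatization of the intermediate propositional systems $S_n$ of Gödel. *Journal of the Faculty of Science, University of Tokyo* 13.

Kaminski, M. and Smolka, G. 2010. A minimal propositional type theory. arXiv:1001.4021.

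Lambek, J. and Scott, P. J. 1986. *Introduction to Higher Order Categorical Logic*. Cambridge University Press.

Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2(4).

Lifschitz, V., Pearce, D. and Valverde, A. 2007. A characterization of strong equivalence for logic programs with variables. In *LPNMR 2007*.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *ICLP 1994*.

Osorio, M., Navarro, J. A. and Arrazola, J. 2004. Applications of intuitionistic logic in answer set programming. *Theory and Practice of Logic Programming* 4(3).

Osorio, M., Navarro, J. A. and Arrazola, J. 2005. Safe beliefs for propositional theories. *Annals of Pure and Applied Logic* 134(1).

Pearce, D. 1997. A new logical characterisation of stable models and answer sets. In *Non-Monotonic Extensions of Logic Programming*, LNCS 1216.

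Pearce, D. 1999. Stable inference as intuitionistic validity. *Journal of Logic Programming* 38(1).

Pearce, D. and Valverde, A. 2008. Quantified equilibrium logic and foundations for answer set programs. In *ICLP 2008*.

Pelov, N., Denecker, M. and Bruynooghe, M. 2003. Translation of aggregate programs to normal logic programs. In *Answer Set Programming 2003*.

Statman, R. 1985. Logical relations and the typed λ-calculus. *Information and Control* 65.

Truszczyński, M. 2006. Strong and uniform equivalence of nonmonotonic theories: an algebraic approach. *Annals of Mathematics and Artificial Intelligence* 48.

Turner, H. 2003. Strong equivalence made easy: nested expressions and weight constraints. *Theory and Practice of Logic Programming* 3(4–5).

## Appendix A. Proofs of Section 3

**Proof of Lemma 1.** (1) The equation $|\epsilon e|=e$ follows by induction on types. Hence $x$ and $\epsilon|x|$ have the same collapse, and $|fx|=|f(\epsilon|x|)|=|f||x|$. An element $\epsilon e$ never returns $T^*$, so it is total.

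(2) We use induction on terms. Collapse commutes with application, minima, maxima and implication. It commutes with the quantifiers because it is onto. For $\lambda X.E$, the induction hypothesis shows that the collapse of the value of $E$ depends only on the collapse of the value of $X$. So the abstraction lies in $H$ and has the required collapse.

(3) We use induction on terms. The set $\{F,T\}$ is closed under the connectives. Application and abstraction preserve totality by Definition 6. □

Part (1) also holds in the hierarchy $M$, together with two further facts: $x\preceq y$ implies $|x|=|y|$, and $x\preceq\epsilon|x|$. Charalambidis et al. (2026) prove these without individuals, and the same simultaneous induction on types applies. At a function type, $\epsilon e$ is monotonic because comparable arguments have equal collapses. From $fx\preceq f(\epsilon|x|)$ we get $|fx|=|f||x|$, and then $fx\preceq\epsilon|fx|=(\epsilon|f|)x$. The other facts follow pointwise. Consequently, in both hierarchies, the collapse of the value of a literal is its classical value.

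**Lemma 2.** Let $P$ be a normal program and $J$ a classical interpretation. Then $P$ has a non-total model over $J$ in $H$ iff it has one in $M$.

*Proof.* Let $C,C'$ be the hierarchies $H,M$ in either order. Define a relation $\lhd$ between $C_\rho$ and $C'_\rho$ as follows. At $\iota$ it is equality. At a predicate type,
$$x\lhd y\quad\text{iff}\quad x\bar x\preceq y\bar y\ \text{ whenever }\bar x\lhd\bar y\text{ componentwise.}$$

*Claim 1: $x\lhd\epsilon|x|$, and $x\lhd y$ implies $|x|=|y|$.*

We use induction on types. If $\bar x\lhd\bar y$, then $|\bar x|=|\bar y|$, so $(\epsilon|x|)\bar y=|x\bar x|\succeq x\bar x$. For the second part, the expansions of a classical tuple $\bar e$ in the two hierarchies are related, by the induction hypothesis. Applying $x$ and $y$ to them gives $|x|\bar e=|y|\bar e$.

Now define $r:C'_\rho\to C_\rho$ as the identity at $\iota$, and otherwise by
$$r(y)\,\bar x=\min\{y\bar y:\bar x\lhd\bar y\}.$$
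By Claim 1 this set is non-empty, and all its members have collapse $|y||\bar x|$. If $C=H$, this shows that $r(y)\in C_\rho$. If $C=M$, suppose $\bar x'\preceq\bar x$. Then $\bar x\lhd\bar y$ implies $\bar x'\lhd\bar y$, so $r(y)\bar x'\preceq r(y)\bar x$, and again $r(y)\in C_\rho$. In both cases $r(y)\lhd y$.

*Claim 2: if $x$ is total and $x\lhd y$, then $y$ is total; and if $y$ is total, then $r(y)$ is total.*

We use simultaneous induction on types. For the first part, let $\bar y$ be total. Then $r(\bar y)$ is total and $x\,r(\bar y)\preceq y\bar y$. The left side is $F$ or $T$, so the two sides are equal. For the second part, let $\bar x$ be total. Every $\bar y$ with $\bar x\lhd\bar y$ is total, so the minimum defining $r(y)\bar x$ is not $T^*$.

*Claim 3: if $\mathcal N$ is a model of $P$ in $C'$, then $r(\mathcal N)$ is a model of $P$ in $C$.*

Take a rule $p\bar X\leftarrow B$, a state $s$ in $C$, and any $\bar y$ with $s(\bar X)\lhd\bar y$. Let $s'$ send $\bar X$ to $\bar y$ and every other variable $Z$ to $\epsilon|s(Z)|$. This is possible because the head variables are distinct.

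Application preserves $\lhd$, and $v\preceq w$ implies $\neg v=\neg w$. So the value of $B$ under $r(\mathcal N),s$ is at most its value under $\mathcal N,s'$, which is at most $\mathcal N(p)\bar y$. Taking the minimum over $\bar y$ proves the claim.

If $\mathcal N$ is a non-total model over $J$ in $C'$, the three claims show that $r(\mathcal N)$ is a non-total model over $J$ in $C$. □

**Proof of Theorem 1.** We work in $M$. The collapse of a model of $P$ is a classical model. Conversely, if $J$ is a classical model, then $\epsilon J$ is a model: no head has the value $T^*$, and a head with the value $F$ has a body with the value $F$.

Let $\mathcal L_J$ be the pointwise minimum of all models over $J$. It is monotonic and is over $J$. For every model $\mathcal N$ over $J$, the value of a body under $\mathcal L_J$ is at most its value under $\mathcal N$, and hence at most the value of the head under $\mathcal N$. So $\mathcal L_J$ is a model.

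Comparable interpretations have the same collapse, so the minimal models are exactly the $\mathcal L_J$. Totality is upward closed under $\preceq$, so $\mathcal L_J$ is total iff all models over $J$ in $M$ are total. By Lemma 2, this holds iff $J$ is an answer set. □

## Appendix B. Proofs of Section 4

Write $\langle x,y\rangle$ for the value of $X=Y$ at $x,y$. It is $T$ if $x=y$, it is $F$ if $|x|\neq|y|$, and it is $T^*$ otherwise. For every $f\in H_\pi$,
$$\max_{\bar y}\ \min\bigl(\langle x_1,y_1\rangle,\dots,\langle x_n,y_n\rangle,\ f\bar y\bigr)=f\bar x. \tag{$*$}$$
Indeed, $\bar y=\bar x$ contributes $f\bar x$. Any other tuple contributes at most $T^*$. It contributes $T^*$ only if $|\bar y|=|\bar x|$ and $f\bar y\ne F$, and in that case $f\bar x\ge T^*$.

**Proof of Theorem 2.** (1) By induction on types, we define the terms $n_x(W)$ together with pure formulas $\mathrm{eq}(W,X,Y)$ whose value is $\langle x,y\rangle$ when $W$ is $T^*$.

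At $\iota$, put $n_a(W)=a$ and let $\mathrm{eq}(W,X,Y)$ be $X\approx Y$. At $o$, put $n_F(W)=\bot$, $n_{T^*}(W)=W$ and $n_T(W)=\top$. At every predicate type, put
$$\mathrm{eq}(W,X,Y)=\bigwedge_{\bar z}\bigl(X\,n_{\bar z}(W)\leftrightarrow Y\,n_{\bar z}(W)\bigr),$$
where $\bar z$ ranges over all argument tuples and $n_{\bar z}(W)$ is the sequence of their names. At predicate types other than $o$, put
$$n_f(W)=\lambda\bar X.\ \bigvee_{\bar y}\Bigl(\bigwedge_i\mathrm{eq}\bigl(W,X_i,n_{y_i}(W)\bigr)\wedge n_{f\bar y}(W)\Bigr).$$
The induction hypothesis gives the required value of $\mathrm{eq}$, and $(*)$ gives that of $n_f$. All index sets are finite when $U$ is finite.

(2, 3) Closed pure terms denote total elements by Lemma 1. We define $t_x$ and $\mathsf{tot}$ by simultaneous induction on types. At $\iota$, put $t_a=a$ and $\mathsf{tot}=\lambda X.\top$. Write $\mathsf{tot}\,\bar X$ for $\bigwedge_i\mathsf{tot}\,X_i$. At a predicate type, and for total $f$, put
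$$t_f=\lambda\bar X.\ n_f(\mathsf{tot}\,\bar X)\,\bar X,\qquad \mathsf{tot}=\lambda P.\bigwedge_{\bar z\text{ total}}\bigl(P\,t_{\bar z}\vee\neg P\,t_{\bar z}\bigr).$$
The second term is correct because $v\vee\neg v$ is $T^*$ for $v=T^*$, and $T$ otherwise.

For the first term, consider arguments $\bar x$. If some $x_i$ is not total, then $W$ receives $T^*$ and the result is $f\bar x$. If all are total, then $W$ receives $T$. By Lemma 1, the result is then total, and it has the same collapse as the result for $W=T^*$, which is $f\bar x$. Since $f\bar x\in\{F,T\}$, the two are equal. □

**Proof of Theorem 3.** *Soundness.* The rules preserve the property that, under every interpretation and state, the minimum of the hypotheses is at most the conclusion. Extensionality has the value $T$ by $(*)$. The other axioms have the value $T$ by direct evaluation.

*Completeness.* Write $\vdash$ for $\vdash_{\mathbf{HT}}$, and put $\hat x=n_x(\mathsf{EM})$. Thus the names of $F,T^*,T$ are $\bot,\mathsf{EM},\top$. Extensionality and $\beta$-conversion allow us to replace equals by equals.

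*Step 1: truth values.* A connective applied to names of truth values is provably equivalent to the name of the result. The only case not already provable in $\mathbf{IT}$ is $\mathsf{EM}\to\bot$, which the axiom $\neg\neg\mathsf{EM}$ refutes.

Hosoi's axiom with $Y:=\mathsf{EM}$ gives $X\vee(X\to\mathsf{EM})$. With $Y:=\neg X$ it gives $\neg X\vee\neg\neg X$. Moreover, $\neg\neg X$ implies $\mathsf{EM}\to X$. Hence
$$\vdash (X\leftrightarrow\bot)\vee(X\leftrightarrow\mathsf{EM})\vee(X\leftrightarrow\top).$$

*Step 2: higher types.* By induction on types, we derive:

- (a) $\hat f\,\hat x_1\cdots\hat x_n\leftrightarrow\widehat{f\bar x}$, at predicate types;
- (b) $\mathrm{eq}(\mathsf{EM},X,Y)\leftrightarrow X=Y$;
- (c) $(\hat x=\hat y)\leftrightarrow\widehat{\langle x,y\rangle}$;
- (d) $\bigvee_{x}X=\hat x$.

At $\iota$, (b)–(d) are immediate from the axioms. Consider a predicate type. Statement (a) is trivial for $n=0$. Otherwise it follows from (b) and (c) at the argument types, Step 1 and $(*)$. Statement (b) follows from (d) at the argument types. Statement (c) follows from (b), (a) and Step 1.

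For (d), Step 1 and distributivity give
$$\vdash\bigvee_g\ \bigwedge_{\bar x}\bigl(X\,\hat x_1\cdots\hat x_n\leftrightarrow\widehat{g\bar x}\bigr),$$
where $g$ ranges over all maps from argument tuples to truth values. If $g\in H_\pi$, its disjunct implies $X=\hat g$ by (a) and (b).

If $g\notin H_\pi$, there are $\bar x,\bar y$ with $|\bar x|=|\bar y|$, $g\bar x=F$ and $g\bar y\neq F$. Assume the disjunct of $g$, together with $\mathsf{EM}$. By (c) at the argument types, $\hat x_i=\hat y_i$ for all $i$. We also have $X\hat y_1\cdots\hat y_n$ and $\neg X\hat x_1\cdots\hat x_n$, a contradiction. So the disjunct implies $\neg\mathsf{EM}$ and is refutable. This proves (d).

*Step 3: evaluation.* Let $E$ be a term without predicate constants, with value $v$ in a state $s$. Let $E^s$ result from replacing each free variable by the name of its value. We show $\vdash E^s=\hat v$ by induction on $E$.

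Variables and individuals are immediate. Equations $t_1\approx t_2$ use (c), and connectives use Step 1. By (d), quantifiers reduce to conjunctions and disjunctions over names. For application, (a) and (b) give $\hat f\hat x=\widehat{fx}$. For abstraction, $(\lambda X.E)^s\hat x$ converts to $E^{s[X/x]}$. By the induction hypothesis and (a), the terms $(\lambda X.E)^s$ and $\hat v$ provably agree on all tuples of names, so they are equal by (b).

Finally, suppose $\Gamma\models\Delta$. In $\Gamma\to\Delta$, replace the predicate constants by variables and quantify these universally. The resulting sentence has the value $T$, so it is derivable by Step 3. Instantiating it gives $\Gamma\vdash\Delta$. □

## Appendix C. Proofs of Section 5

**Proof of Theorem 4.** Interderivable theories have the same models and the same classical models, and keep them under any common extension. So they are strongly equivalent.

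For the converse we adapt the argument of Lifschitz et al. (2001). Let $\Gamma_1,\Gamma_2$ be strongly equivalent theories over $\Sigma$, and put
$$\kappa=\bigwedge_{p\in\Sigma}\forall\bar X(\neg\neg p\bar X\to p\bar X).$$
This sentence is classically valid, and all its models are total. The answer sets of $\Gamma_i\cup\{\kappa\}$ are therefore the classical models of $\Gamma_i$. Hence the two theories have the same classical models.

Suppose that $\mathcal N$, over $J$, is a model of $\Gamma_1$ but not of $\Gamma_2$. Then $\Gamma_2$ has the value $T^*$ under $\mathcal N$. Take a new constant $u:o$ and let $\Delta=\{\Gamma_2\to u,\ u\to\kappa\}$. Every model of $\Gamma_2\cup\Delta$ is total, so $J[u/T]$ is an answer set of it. However, $\mathcal N[u/T^*]$ is a non-total model of $\Gamma_1\cup\Delta$ over $J[u/T]$, a contradiction.

By symmetry the two theories have the same models, and Theorem 3 applies. □

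For a classical interpretation $J$ of $\Sigma$, we use Theorem 2 to define
$$\tau=\bigwedge_{p\in\Sigma}\mathsf{tot}\,p,\qquad \delta_J=\neg\neg\bigwedge_{p\in\Sigma}\bigl(p=t_{\epsilon J(p)}\bigr),$$
$$\Theta_J=\bigl\{\,p\bar X\leftarrow t_{\epsilon J(p)}\bar X\wedge\mathsf{tot}\,\bar X\ :\ p\in\Sigma\,\bigr\}.$$
The sentence $\tau$ is quantifier-free. Its value is $T$ under total interpretations and $T^*$ under all others. The constraint $\delta_J$ has the value $T$ under interpretations over $J$, and $F$ under all others. Classically, $\mathsf{tot}$ is always true, so the body of the rule for $p$ in $\Theta_J$ defines $J(p)$.

**Lemma 3.** $\delta_J,\tau\vdash_{\mathbf{HT}}\Theta_J$.

*Proof.* The only classical model of the premises is $J$, and it satisfies $\Theta_J$. Let $\mathcal N$ be a model of the premises, so that $\mathcal N$ is total and over $J$. If the body of the rule for $p$ is not $F$ at $\bar x$, then $J(p)|\bar x|=T$, so $\mathcal N(p)\bar x\ge T^*$. If the body is $T$, then $\bar x$ is also total, so $\mathcal N(p)\bar x=T$. Now apply Theorem 3. □

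**Proof of Theorem 5.** Suppose first that $(L,S)$ satisfies the laws.

*Step 1: $L$ proves $\neg\neg\mathsf{EM}$.* This sentence is a constraint that is true in every classical interpretation. By the two parts of (L2), adding it to a theory does not change the selected models. It is thus strongly equivalent to the empty theory, and (L1) applies.

*Step 2: $L$ proves Hosoi's axiom.* Let $a,b:o$ be constants, and let $\chi=a\vee(a\to b)\vee\neg b$. We show that $S(\Delta\cup\{\chi\})=S(\Delta)$ for every theory $\Delta$ over a signature containing $a,b$. The inclusion $\supseteq$ follows from (L2), because $\chi$ is classically valid.

Let $J\in S(\Delta\cup\{\chi\})$. We claim that $\Delta,\gamma\vdash_L\chi$ for some constraint $\gamma$ true in $J$. If $b$ is false in $J$, take $\gamma=\neg b$. Otherwise, (L4) gives a constraint $\gamma$ true in $J$ with $\Delta,\chi,\gamma\vdash_L b$. Since $a\vdash_L\chi$, we get $\Delta,\gamma\vdash_L a\to b$, and the claim follows. Using (L2), (L1) and (L2) in turn,
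$$J\in S(\Delta\cup\{\chi,\gamma\})=S(\Delta\cup\{\gamma\})\subseteq S(\Delta).$$

By (L1), $\vdash_L\chi$. The additional axioms of $L$ contain no predicate constants. We may therefore replace $a,b$ by fresh variables throughout the derivation, and generalize.

*Step 3: $L$ is $\mathbf{HT}$ or $\mathbf{CL}$.* By Steps 1 and 2, $L$ contains $\mathbf{HT}$. Each additional axiom of $L$ has a fixed truth value, so by Theorem 3 it is equivalent in $\mathbf{HT}$ to $\bot$, $\mathsf{EM}$ or $\top$. By (L3), $S_\emptyset(\emptyset)$ is non-empty, whereas $S_\emptyset(\{\bot\})$ is empty. Hence $L$ does not prove $\bot$, by (L1). Since $\mathsf{EM}$ implies both axioms of $\mathbf{HT}$, the claim follows.

*Step 4: if $J$ is a classical model of $\Gamma$ and $\Gamma,\delta_J\vdash_L\tau$, then $J\in S(\Gamma)$.* Start from the empty signature and apply (L3) once for each constant of $\Sigma$. This gives $J\in S(\Theta_J)$. By (L2), $J\in S(\Theta_J\cup\Gamma\cup\{\delta_J\})$. By the hypothesis and Lemma 3, this theory is interderivable in $L$ with $\Gamma\cup\{\delta_J\}$. Now (L1) and (L2) give $J\in S(\Gamma\cup\{\delta_J\})\subseteq S(\Gamma)$.

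*Step 5: if $L=\mathbf{CL}$, then $S=\mathrm{Mod}$.* We have $\mathsf{EM}\models\tau$, so $\vdash_L\tau$ by Theorem 3. Step 4 therefore applies to every classical model.

*Step 6: if $L=\mathbf{HT}$, then $S=\mathrm{AS}$.* If $J$ is an answer set of $\Gamma$, then $\Gamma\cup\{\delta_J\}\models\tau$. By Theorem 3 and Step 4, $J\in S(\Gamma)$.

Conversely, let $J\in S(\Gamma)$ and take a new constant $u:o$. By (L3), $J[u/T]\in S(\Gamma\cup\{u\leftarrow\tau\})$. By (L4), there is a constraint $\gamma$ true in $J[u/T]$ such that
$$\Gamma,\ \tau\to u,\ \gamma\ \vdash_{\mathbf{HT}}\ u .$$
Suppose $\mathcal N$ were a non-total model of $\Gamma$ over $J$. Then $\mathcal N[u/T^*]$ would give the value $T$ to all three premises and the value $T^*$ to $u$, contradicting soundness. So $J$ is an answer set.

It remains to show that both pairs satisfy the laws.

*The pair $(\mathbf{CL},\mathrm{Mod})$.* The theory $\Gamma\cup\{\mathsf{EM}\}$ has no models, and its classical models are those of $\Gamma$. By Theorem 3, derivability in $\mathbf{CL}$ is therefore classical entailment, which gives (L1). Laws (L2) and (L3) are immediate. For (L4), take $\gamma=\neg\neg a$.

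*The pair $(\mathbf{HT},\mathrm{AS})$.* Law (L1) is Theorem 4. For (L2), adding a sentence can only remove models over $J$, and adding a constraint true in $J$ removes none.

For (L3), the only interpretation of the empty signature is total. Now let $J$ be an answer set of $\Gamma$, and let $\mathcal N$ be a model of the extended theory over the stated extension of $J$. Its restriction to $\Sigma$ is total. Suppose $\bar x$ is total and $\mathcal N(p)\bar x\neq F$. Then $B$ is classically true at $|\bar x|$, and its value at $\bar x$ is total by Lemma 1. So this value is $T$, and the rule forces $\mathcal N(p)\bar x=T$. Hence $\mathcal N$ is total.

For (L4), let $a$ be true in an answer set $J$ of $\Gamma$. Then $\Gamma\cup\{\delta_J\}\models a$, and Theorem 3 applies. □

## Appendix D. Proofs of Section 6

Three facts about the pair semantics follow by induction on terms:

- the classical value of a term in $J$ lies between its lower and upper values;
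- these two values coincide if $I$ and $J$ agree on the constants of the term;
- as $I$ grows, lower values grow and upper values shrink.

Hence, for a classical model $J$, the operator $A_P(\cdot,J)$ is monotone and maps $\{I:I\le J\}$ into itself. By the Knaster–Tarski theorem, $J$ is AFT-stable iff there is no A-model $(I,J)$ with $I\neq J$.

For $I\le J$, define an interpretation $\mathcal N_{I,J}$ over $J$ by
$$\mathcal N_{I,J}(p)\,\bar x=\begin{cases}T&\text{if }I(p)|\bar x|=T,\\ F&\text{if }J(p)|\bar x|=F,\\ T^*&\text{otherwise.}\end{cases}$$
It is total iff $I=J$.

**Proof of Theorem 6.** (1) By induction on $E$, the term $E^+$ is classically equivalent to $E$, and $E^-$ to its complement. In the application case, $\mathrm{out}(E_2,D)$ says classically that $D\neq E_2$. So $P$ and $P^\flat$ have the same classical models.

The models of the sentences $\forall\bar X(p\bar X\leftrightarrow p\bar X^c)$ are exactly the $\mathcal N_{I,J}$. Fix a classical state $s$, and let $E$ receive $(l,u)$ under $(I,J)$ and $s$. We claim that, under $\mathcal N_{I,J}$ and $\epsilon s$, for every classical tuple $\bar e$,
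$$E^+(\epsilon\bar e)=T\iff l\bar e=T,\qquad E^-(\epsilon\bar e)=T\iff u\bar e=F.$$
This is immediate for variables and constants, and it is preserved by application to an individual. Consider $E_1E_2$ with $E_2$ of predicate type. By the induction hypothesis, $\mathrm{out}(E_2,D)$ has the value $T$ at $\epsilon d$ iff $d$ is not between the lower and upper values of $E_2$. So $(E_1E_2)^\pm(\epsilon\bar e)$ is $T$ iff $E_1^\pm(\epsilon d)(\epsilon\bar e)$ is $T$ for every $d$ between them. The induction hypothesis for $E_1$ now gives the claim.

An implication has the value $T$ iff it is classically true and its consequent is $T$ whenever its antecedent is. Hence $\mathcal N_{I,J}$ is a model of $P^\flat$ iff $(I,J)$ is an A-model of $P$. Part (1) follows.

(2) The correspondence just proved and Theorem 3 show that (b) and (c) are equivalent. Condition (b) implies (a), because the A-models of a union are the common A-models of its parts.

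Assume (a). Take a new constant $u:o$ and, for each $p\in\Sigma$, new constants $i_p,i'_p,j_p,j'_p$ of the type of $p$. Let $Q$ contain, for each $p$, the rules
$$i_p\bar X\leftarrow\neg i'_p\bar X,\qquad i'_p\bar X\leftarrow\neg i_p\bar X,\qquad j_p\bar X\leftarrow\neg j'_p\bar X,\qquad j'_p\bar X\leftarrow\neg j_p\bar X,$$
$$p\bar X\leftarrow i_p\bar X,\qquad u\leftarrow p\bar X,\neg i_p\bar X,\qquad p\bar X\leftarrow u,\,j_p\bar X .$$
Given $I\le J$, extend $J$ to a classical model $K$ of $Q$ as follows. Put $K(i_p)=I(p)$ and $K(j_p)=J(p)$, interpret the primed constants as the complements, and make $u$ true iff $I\neq J$.

Let $(K',K)$ be an A-model of $Q$. The first row of rules forces $K'$ to agree with $K$ on the constants of that row. The restriction of $K'$ to $\Sigma$ then lies between $I$ and $J$. We distinguish two cases.

*Case 1: $I=J$.* Then $K'=K$. So $K$ is AFT-stable for $P_k\cup Q$ iff $J$ is a classical model of $P_k$, for $k=1,2$.

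*Case 2: $I\neq J$.* If $u$ is true in $K'$, the last rule gives $K'=K$. If $u$ is false in $K'$, the rule for $u$ forces the restriction of $K'$ to be $I$, and this $K'$ does give an A-model of $Q$. So $K$ is AFT-stable for $P_k\cup Q$ iff $J$ is a classical model of $P_k$ and $(I,J)$ is not an A-model of $P_k$.

The two cases together show that (a) implies (b). □

**Proof of Theorem 7.** Fix a classical model $J$ of the program $P$. Let $G$ be a set of pairs $(p,\bar e)$ with $J(p)\bar e=T$, whose constants all have the same level. Call $G$ *unfounded* if every classical rule instance with head in $G$ and body true in $J$ has a positive literal $q\,\bar E$ such that $(q,\bar d)\in G$, where $\bar d$ is the value of $\bar E$ in $J$. We show that the following are equivalent:

- (i) there is a non-empty unfounded set;
- (ii) $J$ is not an answer set;
- (iii) $J$ is not AFT-stable.

*(i) implies (ii) and (iii).* Let $I$ result from $J$ by making the members of $G$ false. Then $\mathcal N_{I,J}$ is not total, and it is a model of $P$. Indeed, if a head has the value $F$, so does its body. If a head has the value $T^*$, its body is $F$ or contains a literal with the value $T^*$.

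Moreover, $(I,J)$ is an A-model. Suppose all literals of a rule instance have lower value $T$. Then its body, and hence its head, is true in $J$. If the head were in $G$, some positive literal $q\bar E$ would have $(q,\bar d)\in G$. The constants in $\bar E$ have smaller levels, where $I$ and $J$ agree. The lower value of that literal would therefore be $I(q)\bar d=F$, a contradiction.

*(iii) implies (i).* Take an A-model $(I,J)$ with $I\ne J$. Let $k$ be the least level at which $I$ and $J$ differ, and let $G$ be their difference at that level. In an instance with head in $G$ and body true in $J$, some literal has lower value $F$.

All arguments in this instance have equal lower and upper values. So negative literals, equations, and literals headed by a variable or by a constant of level below $k$ have lower value $T$. The literal in question is thus positive, and its pair belongs to $G$.

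*(ii) implies (i).* Take a non-total model $\mathcal N$ over $J$, and let $k$ be the least level of a constant with a non-total value. Put
$$G=\{(p,|\bar x|):\ p\text{ has level }k,\ \bar x\text{ is total},\ \mathcal N(p)\bar x=T^*\}.$$
Consider a classical instance with head $(p,|\bar x|)\in G$, where $\bar x$ is such a witness, and with body true in $J$. Lift its state to a total state, using $\bar x$ for the head variables and expansions for the others.

The body then has the value $T^*$, and so does one of its literals. All arguments have total values. Negative literals and equations never have the value $T^*$, and neither does a total relation applied to total arguments. So the literal is positive, it is headed by a constant of level $k$, and its pair belongs to $G$.

This proves the first statement of the theorem. The second follows from Theorem 1. □
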